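\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,geometry,setspace}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{zaitsev}{Zaitsev's Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\newline}

\begin{document}

\title{Why the Square? The Cost of Votes in Collective Choice over Many Alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A large group must pick one of several alternatives. Its members buy votes for or against each one, and the winner is drawn by a logit lottery over the vote totals. Quadratic costs are known to make this procedure asymptotically utilitarian when mean values are distinct. What does it choose under other costs? We study symmetric equilibria with i.i.d.\ private values whose support has nonempty interior, and with strictly convex costs that are additive across alternatives and have elasticity $\kappa>1$ at zero. With two alternatives, every $\kappa$ generically implements a choice rule. We prove that with three or more, only $\kappa=2$ does. For any other $\kappa$ there is an open set of value distributions under which every equilibrium chooses every alternative with probability bounded away from zero. With four or more alternatives this can include one that all agents rank last, and generic Pareto efficiency alone characterizes $\kappa=2$. For every $\kappa$ and generic distributions, we also determine exactly which alternatives can win with probability converging to one.
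\end{abstract}

\newpage\onehalfspacing

\section{Introduction}

Suppose that a large group has agreed to make its decisions by selling votes to its members, and that it must now fix the price schedule. The group need not be utilitarian. It may prefer to give more weight to the number of supporters of a proposal, and less to the strength of their feelings. Assume only that it wants the outcome to be determined by its members' preferences, and that it does not want to adopt an alternative that everyone finds worse than some other. Which schedules may it use?

For binary decisions the answer is generous. Quadratic costs deliver the utilitarian choice (Goeree and Zhang 2017, Lalley and Weyl 2019), and they are special in doing so (Lalley and Weyl 2018). But other costs work equally well for other objectives. Eguia and Xefteris (2021) show that well-behaved vote-buying mechanisms implement a one-parameter family of binary rules, indexed by the elasticity of the cost at zero. A higher elasticity moves the rule toward a head count. With two alternatives, then, the choice of an exponent is a normative one.

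With more alternatives, voters must also coordinate. Myerson (2002) identifies two opposite ways in which scoring rules fail at this. Under plurality rule, a candidate whom everybody likes may be ignored. Under negative voting, a candidate whom everybody dislikes may have to be taken seriously. Eguia, Immorlica, Lalley, Ligett, Weyl and Xefteris (2023), henceforth EILLWX, escape both failures with their quadratic-transfers mechanism (QTM). Agents buy positive or negative votes for each alternative at quadratic cost, and a logit lottery picks the winner. If mean values are distinct and a mild support condition holds, all symmetric equilibria are asymptotically utilitarian.\footnote{Monroe and Waggoner (2024) give non-asymptotic welfare bounds for QTM under complete information. They also keep the cost quadratic.} EILLWX credit two features of the ballot: votes may be negative, and voters choose how many to cast. This suggests that the same ballot, with other costs, might extend the whole binary family of rules to any number of alternatives.

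In this paper we show that it does not. We keep the ballot, the lottery and the information structure of QTM. We let the cost be any strictly convex, continuously differentiable function that is flat at zero and has a finite elasticity $\kappa>1$ there. With three or more alternatives and $\kappa\ne2$, no choice rule is implemented: on an open set of value distributions, \emph{every} symmetric equilibrium is a dead heat in which all alternatives keep a chance of winning. With four or more alternatives, the dead heat can include one that all agents rank last. On another open set, the alternative with the lowest mean value wins almost surely in the limit of some equilibria. So the binary family collapses to its utilitarian member. Moreover, a group facing four or more alternatives is led to $\kappa=2$ by the Pareto principle, without making any interpersonal comparison.

These conclusions come from a characterization that holds for every $\kappa$ and for generic distributions. An alternative can be a sure winner if and only if one of finitely many explicit inequalities holds. Sequences of equilibria without a sure winner are, in the limit, races among at least three alternatives. We also extend the positive result of EILLWX: the utilitarian alternative is chosen whenever all gaps between mean values exceed $|\log(\kappa-1)|/e$. To our knowledge, these are the first equilibrium results for this mechanism with non-quadratic costs and more than two alternatives.

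Our first-order conditions, and the use of the Berry-Esseen theorem to show that pivotalities vanish, follow EILLWX. Describing equilibria by limiting ratios of pivot probabilities goes back to Myerson and Weber (1993). That voters compare each rival only with the expected winner recalls Laslier's (2009) leader rule for approval voting, and equilibria sustained by tied challengers appear in Palfrey (1989). The main technical difference from the quadratic case is that vote totals can remain very noisy, so that uncertainty about the winner need not disappear.

\section{Model Assumptions and Main Results}

There are $n\ge2$ agents and $m\ge2$ alternatives, collected in $[m]=\{1,\dots,m\}$. Agent $i$ privately observes her values $U^i\in[0,1]^m$. These vectors are independent, with a commonly known distribution $F$. We write $U$ for a generic draw and $\mu_j=EU_j$. Distributions carry the topology of weak convergence.

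Each agent casts a ballot $A^i\in\mathbb R^m$, possibly at random, and pays $\sum_jc(|A^i_j|)$. The payment is shared equally among the other agents. Given the totals $V=\sum_iA^i$, alternative $j$ is chosen with probability $Q_j=Q_j(V)$, where
\[
Q_j(x)=\frac{e^{x_j}}{\sum_ke^{x_k}} .
\]
Utility is the value of the chosen alternative plus net transfers. QTM is the case in which $c(a)$ is proportional to $a^2$.

\begin{assumption}\label{a:c}
The cost $c$ is continuously differentiable and strictly convex on $[0,\infty)$, with $c(0)=c'(0)=0$, and $ac'(a)/c(a)\to\kappa\in(1,\infty)$ as $a\downarrow0$.
\end{assumption}

\begin{assumption}\label{a:F}
The support of $F$ has nonempty interior.
\end{assumption}

Assumption \ref{a:c} is maintained throughout. \emph{Equilibrium} means symmetric Bayes-Nash equilibrium, possibly in mixed strategies. An \emph{equilibrium sequence} specifies an equilibrium for each of infinitely many $n$, with $c$ and $F$ fixed. It \emph{elects} $w$ if $EQ_w\to1$.

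\begin{proposition}\label{p:exist}
An equilibrium exists for every $n$.
\end{proposition}

The proofs of this and all other intermediate results are in the Appendix. Our main result is the following.

\begin{theorem}\label{t:main}
\emph{(i)} If $F$ satisfies Assumption \ref{a:F} and $\mu_j-\mu_{j+1}>|\log(\kappa-1)|/e$ for all $j<m$, then every equilibrium sequence elects alternative $1$.

Now let $\kappa\ne2$, $m\ge3$ and $0<\eta<1/2$. For each of the following statements, there is an $F$ that satisfies it, together with Assumption \ref{a:F} and $\mu_1>\dots>\mu_m$.

\emph{(ii)} Every agent values the first three alternatives above $1-\eta$ and any others below $\eta$. Yet there is $\varepsilon>0$ such that $EQ_j\ge\varepsilon$ for every $j$, every $n$ and every equilibrium.

\emph{(iii)} Every agent values the last three alternatives below $\eta$ and any others above $1-\eta$. Yet one equilibrium sequence elects alternative $m$, while another elects alternative $1$.

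The conclusions about equilibria in \emph{(ii)} and \emph{(iii)} hold for all nearby distributions satisfying Assumption \ref{a:F}, with $\varepsilon$ depending on the distribution.
\end{theorem}

To say which alternatives can be elected in general, we need some definitions. Let
\[
\rho=\frac1{\kappa-1},\qquad \phi(x)=\sgn(x)|x|^\rho,\qquad M_{jk}=E\phi(U_j-U_k).
\]
Say that $j$ \emph{beats} $k$ if $M_{jk}>0$. For nonnegative weights $x=(x_j)_{j\ne w}$, let
\[
\Psi_w(x)=E\phi\Big(\sum_{j\ne w}x_j(U_w-U_j)\Big).
\]
Its sign tells whether $w$ beats the lottery with probabilities proportional to $x$.

A \emph{challenge} to $w$ is a nonempty set $B\subset[m]\setminus\{w\}$ of one of two kinds:
\begin{itemize}
\item $B=[m]\setminus\{w\}$ and $w$ beats every member of $B$, in which case we put $\chi=-1$;
\item every member of $B$ beats $w$, in which case we put $\chi=+1$.
\end{itemize}
The \emph{score} of $w$ in the challenge is
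\[
\Lambda(w,B)=\Psi_w(x),\qquad\text{where }x_j=|M_{jw}|^{-1/\rho}\text{ on $B$, and $x_j=0$ elsewhere.}
\]
Alternative $w$ \emph{survives} the challenge if $\Lambda(w,B)>\chi$. Call $F$ \emph{regular} if it satisfies Assumption \ref{a:F}, if $M_{jk}\ne0$ for all $j\ne k$, and if $\Lambda(w,B)\ne\chi$ in every challenge. Regular distributions are open and dense among those satisfying Assumption \ref{a:F} (Lemma \ref{l:mix}, in the Appendix).

\begin{theorem}\label{t:char}
Let $F$ be regular.

\emph{(i)} Some equilibrium sequence elects $w$ if and only if $w$ survives some challenge. Along any such sequence, expected total payments converge to zero.

\emph{(ii)} If along an equilibrium sequence $EQ$ converges to a lottery that is not a unit vector, then this lottery gives positive probability to at least three alternatives, and expected total payments are of exact order $\sqrt n$.
\end{theorem}

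If $B$ is a singleton, then $\Lambda(w,B)=-\chi$. So with two alternatives the pairwise winner is always elected, in line with Eguia and Xefteris (2021). If $\kappa=2$, then $\Lambda(w,B)=-\chi|B|$, and only the utilitarian alternative survives a challenge.

Say that $j$ is \emph{Pareto dominated} if $U_k\ge U_j$ almost surely for some $k\ne j$.

\begin{corollary}\label{c:square}
\emph{(i)} Let $m\ge3$. The distributions for which all equilibrium sequences elect the same alternative are dense among those satisfying Assumption \ref{a:F} if and only if $\kappa=2$.

\emph{(ii)} Consider the requirement that, for every regular $F$, the probability of choosing a Pareto dominated alternative vanish along every equilibrium sequence. If $m\le3$, it holds for every $\kappa$. If $m\ge4$, it holds if and only if $\kappa=2$.
\end{corollary}

The intuition is as follows. Adding the same number to all totals does not change the lottery, so an agent's marginal benefits from voting on the $m$ alternatives sum to zero. Her votes are approximately these benefits raised to the power $\rho$, with their signs retained. If $\rho=1$, her votes sum to zero too. They also do so for any $\rho$ if only two alternatives matter, since the two benefits are then opposite. But if three alternatives matter and $\rho\ne1$, the group may give all three a negative total, or all three a positive one.

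Meanwhile, an alternative that nobody takes seriously receives a total near zero. If the contenders' totals are negative, such an alternative would win. Hence no alternative can be ignored, however bad it is. If their totals are positive, any other alternative can be ignored, however good it is. These are Myerson's two failures, and the square avoids both because it conserves votes.

The score has a similar explanation. When $w$ is expected to win, a rival $j$ with odds $q_j$ receives a total proportional to $q_j^\rho M_{jw}$. The rivals with the best odds must have nearly equal totals, so their odds are proportional to $|M_{jw}|^{-1/\rho}$. In units in which each of them receives $\chi$, alternative $w$ receives $\Lambda(w,B)$. The expectation that $w$ wins is confirmed if this is the larger number.

\section{Proof of Theorems \ref{t:main} and \ref{t:char}}

Steps 1 and 2 derive the limiting form of ballots. Step 3 replaces vote totals by normal vectors. Steps 4 and 5 give necessary conditions for equilibria with and without a sure winner, and Step 6 constructs equilibria. Step 7 assembles these results.

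\step{Terminology and Notation.}
We write $\|\cdot\|$ for the maximum norm, $e_j$ for a unit vector, and $(U,A)$ for the type and ballot of a generic agent. The letter $C$ denotes positive constants independent of $n$, and $x\asymp y$ means $y/C\le x\le Cy$.

Fix $\bar a$ with $c(\bar a)>1$. A ballot with $\|a\|\ge\bar a$ is worse than abstention. So we may restrict ballots to $\mathcal A=[-\bar a,\bar a]^m$, and best responses are interior. Let $g$ be an odd increasing homeomorphism of $\mathbb R$ that inverts $c'$ on $[0,c'(\bar a)]$. By Assumption \ref{a:c}, the functions $c$, $c'$ and $g$ vary regularly at zero, with indices $\kappa$, $\kappa-1$ and $\rho$ (see Bingham, Goldie and Teugels 1987, Section 1.5). In particular, as $t\downarrow0$,
\begin{equation}\label{e:rv}
g(tx)/g(t)\to\phi(x)\ \text{ uniformly on bounded sets},\qquad g(t)=t^{\rho+o(1)}.
\end{equation}

In an equilibrium, the \emph{pivotality} of a pair $j\ne k$ is $p_{jk}=E(Q_jQ_k)$. Put
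\[
t=\max_{j\ne k}p_{jk},\qquad s=g(t),\qquad N=ns,\qquad\sigma=s\sqrt n,\qquad b=EV .
\]
These will be the scales of pivotalities, individual votes, totals, and fluctuations of totals, followed by the mean totals. Call an equilibrium sequence \emph{convergent} if $p/t\to h$ and $EQ\to\pi$ for some $h$ and $\pi$, and if $\sigma$ is either bounded or tends to infinity. Every equilibrium sequence has a convergent subsequence.

We view $h$ as a weighted graph on $[m]$, with an edge $jk$ whenever $h_{jk}>0$. It has at least one edge. Let $S$ be its set of non-isolated vertices, and define
\[
(L_hu)_j=\sum_{k\ne j}h_{jk}(u_j-u_k),\qquad W_j=\phi\big((L_hU)_j\big),\qquad v_j=EW_j .
\]
Thus $v_j=\Psi_j\big((h_{jk})_{k\ne j}\big)$, and $W_j=0$ for $j\notin S$.

In Steps 2--5 we fix a convergent sequence, and we suppose that Assumption \ref{a:F} holds and that $M_{jk}\ne0$ for all $j\ne k$.

\step{Step 1. First order conditions.}
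Let $V^{-i}=V-A^i$ and $r_{jk}(a)=E[Q_j(V^{-i}+a)Q_k(V^{-i}+a)]$, so that $p_{jk}=Er_{jk}(A)$. The derivative of $u\cdot Q(x)$ with respect to $x_j$ is $\sum_kQ_j(x)Q_k(x)(u_j-u_k)$. Hence every best response $a$ of type $u$ satisfies
\begin{equation}\label{e:foc}
a_j=g\Big(\sum_{k\ne j}r_{jk}(a)(u_j-u_k)\Big).
\end{equation}
We often use the elementary bounds
\begin{equation}\label{e:lip}
e^{-2\|d\|}\le\frac{Q_j(x+d)}{Q_j(x)}\le e^{2\|d\|},\qquad Q_j(x)Q_k(x)\le e^{-|x_j-x_k|}\quad(j\ne k).
\end{equation}
The first implies that $r_{jk}(a)\asymp p_{jk}$ uniformly on $\mathcal A$.

\step{Step 2. Votes converge to a power of marginal benefits.}
As under QTM, pivotalities vanish and agents come to agree on their ratios.

\begin{proposition}\label{p:limit}
We have $t\to0$, $N\to\infty$ and $t\sigma=O(1)$, and for large $n$ we have $t\ge n^{-C}$ and $s\le n^{-1/C}$. The essential supremum of $\|A/s-W\|$ converges to zero. Consequently $b/N\to v$, $\Cov(V)/\sigma^2\to\Cov(W)$, and expected total payments are $\asymp Nt$.
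\end{proposition}

\step{Step 3. Normal approximation.}
If totals are noisy, the alternatives that matter must have the same mean total to first order.

\begin{lemma}\label{l:noisy}
If $\sigma\to\infty$, then $v_j=\max_kv_k$ for every $j\in S$. Moreover, $|S|\ge3$ and $(W_j)_{j\in S}$ has a nonsingular covariance matrix.
\end{lemma}

Let $Z$ be a normal vector with the mean and covariance of $V$. Put
\[
\tilde p_{jk}=E[Q_j(Z)Q_k(Z)],\qquad f_j(x)=EQ_j(Z+xe_j),\qquad\psi(x)=\frac{e^x}{1+e^x}.
\]

\begin{lemma}\label{l:normal}
We have $\tilde p/t\to h$ and $EQ(Z)\to\pi$. For every $j$ and every $x>0$,
\begin{equation}\label{e:lower}
\sum_{k\ne j}\tilde p_{jk}\ge f_j(0)\,\frac{f_j(x)-f_j(0)}{x}.
\end{equation}
If $\sigma\to\infty$, then for distinct $j,k,l$ with $j,k\in S$ and for large $n$,
\begin{equation}\label{e:upper}
\tilde p_{jk}\le\frac C\sigma\,E\psi(Z_j-Z_l).
\end{equation}
\end{lemma}

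\step{Step 4. Equilibria with a sure winner.}
If $w$ is almost certain to win, a tie between two of its rivals is negligible compared with the most likely tie involving $w$. So $h$ is a star centered at $w$, and the score appears.

\begin{proposition}\label{p:sure}
If $\pi=e_w$, then $B=S\setminus\{w\}$ is a challenge to $w$ and $\Lambda(w,B)\ge\chi$. If this inequality is strict, then $Nt\to0$.
\end{proposition}

\step{Step 5. Dead heats.}
Without a sure winner, only noise can keep pivotalities small. Every alternative that is pivotal at the leading order then has a real chance of winning.

\begin{proposition}\label{p:heat}
If $\pi$ is not a unit vector, then $\sigma\to\infty$, $t\asymp1/\sigma$, and $S=\{j:\pi_j>0\}$.
\end{proposition}

\step{Step 6. Constructing equilibria.}
The converse of Proposition \ref{p:sure} does not require regularity.

\begin{proposition}\label{p:construct}
If $w$ survives a challenge, then there is an equilibrium sequence, defined for all large $n$, that elects $w$.
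\end{proposition}

\step{Step 7a. Proof of Theorem \ref{t:char}.}
It suffices to consider convergent subsequences. Part (i) follows from Propositions \ref{p:limit}, \ref{p:sure} and \ref{p:construct}, since regularity excludes $\Lambda(w,B)=\chi$. Part (ii) follows from Proposition \ref{p:heat}, Lemma \ref{l:noisy} and Proposition \ref{p:limit}, since $Nt\asymp N/\sigma=\sqrt n$. \qed

\step{Step 7b. Proof of Theorem \ref{t:main}(i).}
For $0<x<1$, the derivative of $y=x^\rho$ with respect to $\log\rho$ is $y\log y$, which lies in $[-1/e,0]$. Hence $|\phi(x)-x|\le|\log(\kappa-1)|/e$ on $[-1,1]$. By the gap condition and homogeneity, for nonzero weights $x$,
\begin{align}
\Psi_j(x)&>0\quad\text{if $x$ is supported on }\{j+1,\dots,m\},\label{e:down}\\
\Psi_j(x)&<0\quad\text{if $x$ is supported on }\{1,\dots,j-1\}.\label{e:up}
\end{align}
In particular, $j$ beats $k$ exactly when $j<k$.

Take a convergent sequence. Then $v_{\min S}>0>v_{\max S}$. By Lemma \ref{l:noisy}, $\sigma$ is bounded, and by Proposition \ref{p:heat}, $\pi=e_w$ for some $w$. If $w\ne1$, every challenge to $w$ has $\chi=1$ and, by \eqref{e:up}, a negative score. This contradicts Proposition \ref{p:sure}. \qed

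\step{Step 7c. Proof of Theorem \ref{t:main}(ii) and (iii).}
The argument uses only two properties of $F$: condition \eqref{e:up} for all $j\ge2$, and
\begin{equation}\label{e:fail}
\Lambda(1,[m]\setminus\{1\})<-1 .
\end{equation}
Together they define an open set of distributions. Indeed, $\Psi_j(x)$ is jointly continuous in $(F,x)$, and $x$ may be restricted to a simplex.

Suppose that $F$ has both properties and satisfies Assumption \ref{a:F}. Then $j$ beats $k$ exactly when $j<k$, and every challenge has $\Lambda<\chi$. So $F$ is regular and no equilibrium sequence elects any alternative. Take a convergent sequence. By Proposition \ref{p:heat} and Lemma \ref{l:noisy},
\[
\max_kv_k=v_{\max S}<0,
\]
where the inequality is \eqref{e:up}. But $v_k=0$ for $k\notin S$. Hence $S=[m]$, and $\pi_j>0$ for all $j$ by Proposition \ref{p:heat}. This holds for every convergent sequence, and for each fixed $n$ we have $Q_j\ge e^{-2n\bar a}/m$. So $EQ_j$ is bounded away from zero over all $n$ and all equilibria.

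Next, replace $U$ by $(1,\dots,1)-U$. This changes the sign of every $M_{jk}$ and every $\Psi_j$. All rivals now beat alternative $1$, whose score against them exceeds $1$ by \eqref{e:fail}. Alternative $m$ beats all rivals and has a positive score by \eqref{e:up}. Proposition \ref{p:construct} elects each of the two. Reversing the labels gives the conclusion of (iii).

It remains to find $F$ with the two properties and with the values and means required in (ii). Reflection and relabeling then give those required in (iii). Let $d=\sgn(\rho-1)$. For $x,y\ge0$,
\begin{equation}\label{e:super}
d\,[(x+y)^\rho-x^\rho-y^\rho]\ge0,\qquad\text{strictly if }x,y>0.
\end{equation}
Fix $0<\gamma<\eta/3$ and a small $\delta>0$. Consider three types $i=1,2,3$, with probabilities $\beta_i=\frac13+d\delta(i-2)$ and values
\[
u^{(i)}_j=1-2\gamma-d\gamma\mathbf 1\{j=i\}\quad(j\le3),\qquad u^{(i)}_j=\gamma/j\quad(j\ge4).
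\]
The means are strictly decreasing, and $M_{jk}=\gamma^\rho\delta(k-j)$ for $j,k\le3$. Condition \eqref{e:up} is clear for $j=2$ and for $j\ge4$. For $j=3$, since $d\beta_1<d\beta_2<d\beta_3$,
\[
\gamma^{-\rho}\Psi_3(x)=d\,[\beta_1x_1^\rho+\beta_2x_2^\rho-\beta_3(x_1+x_2)^\rho]
<d\beta_3[x_1^\rho+x_2^\rho-(x_1+x_2)^\rho]\le0 .
\]
In the score of alternative $1$, the weights are $x_2=\gamma^{-1}\delta^{-1/\rho}$ and $x_3=\gamma^{-1}(2\delta)^{-1/\rho}$, and any others stay bounded as $\delta\downarrow0$. Therefore
\[
\lim_{\delta\downarrow0}\delta\,\Lambda(1,[m]\setminus\{1\})=-\frac d3\Big[(1+2^{-1/\rho})^\rho-1-\frac12\Big],
\]
which is negative by \eqref{e:super}. So \eqref{e:fail} holds for small $\delta$. Finally, spread each type uniformly over a sufficiently small cube around it. This secures Assumption \ref{a:F} and preserves all the strict inequalities. \qed

\section{Discussion}

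We have shown that the elasticity of the cost, which is a matter of taste with two alternatives, is pinned down with more. The failures do not need contrived preferences.

\begin{example}
Three factions make up, in expectation, $37\%$, $33\%$ and $30\%$ of a group. Each has a project that it values at $1$, and it values everything else at $0$. There is also a fourth project that nobody values. Let $c(a)=a^3$, so that $\rho=1/2$. Project $1$ has the highest mean and beats every rival. Condition \eqref{e:up} holds, and
\[
\Lambda(1,\{2,3,4\})=0.37\sqrt{\frac1{0.04^2}+\frac1{0.07^2}+\frac1{0.37^2}}-\frac{0.33}{0.04}-\frac{0.30}{0.07}\approx-1.84 .
\]
By Step 7c, after any sufficiently small perturbation that satisfies Assumption \ref{a:F}, the worthless project is chosen with probability bounded away from zero in every equilibrium, however large the group. With quadratic costs, project $1$ is elected.
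\end{example}

We now turn to the scope of the results. First, the gap condition in Theorem \ref{t:main}(i) has the right order near $\kappa=2$. For $m=3$, the three types of Step 7c have gaps $\gamma\delta$ between means, and their score is exactly
\[
\Lambda(1,\{2,3\})=2-\frac{\beta_1}{\delta}\Big|(1+2^{-1/\rho})^\rho-\frac32\Big| .
\]
So the failures occur with gaps of order $|\kappa-2|$.

Second, no pattern of pairwise results protects against them. Call a distribution \emph{neutral} if it is invariant under permutations of the alternatives. Mixing $F$ with a neutral distribution changes neither the ranking of means nor who beats whom.

\begin{proposition}\label{p:bloc}
Let $\kappa\ne2$ and $m\ge3$. There are neutral distributions $G^-$ and $G^+$ with the following property. Let $F$ satisfy Assumption \ref{a:F} and have $M_{jk}\ne0$ for all $j\ne k$, and let $\alpha<1$ be sufficiently close to $1$. Under $(1-\alpha)F+\alpha G^-$, no equilibrium sequence elects any alternative. Under $(1-\alpha)F+\alpha G^+$, an alternative is elected by some equilibrium sequence if and only if the number of alternatives that beat it is different from one.
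\end{proposition}

Thus, when the pairwise ranking is transitive, the runner-up may be the only alternative that cannot be a sure winner.

Third, one might hope to select good equilibria. The bad equilibrium in Theorem \ref{t:main}(iii) rests on a tie among challengers, and under plurality rule such ties are unstable (Fey 1997). We do not claim that ours are stable. But Theorem \ref{t:main}(ii) covers all symmetric equilibria, so no selection among them restores Pareto efficiency.

Our analysis has limits. We do not compute the winning probabilities in a dead heat, and the bound $\varepsilon$ may be small. We do not treat asymmetric equilibria, outcome functions other than the logit, or costs that are not additive across alternatives, such as a fixed budget of voice credits. Whether some departure of these last two kinds can implement the non-utilitarian binary rules' natural extensions is a question that we leave open.

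\newpage
\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{p:exist}]
As in EILLWX, use the distributional strategies of Milgrom and Weber (1985). These are probability measures on $[0,1]^m\times\mathcal A$ with first marginal $F$, and they form a compact convex set. The payoff from $\nu'$ when all others use $\nu$ is jointly continuous and is affine in $\nu'$. So the best response correspondence has a closed graph and nonempty convex values. It has a fixed point by Glicksberg (1952).
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:limit}]
Let $\tau_{jk}$ be the standard deviation of $A_j-A_k$. This variable is bounded, so its absolute third central moment is at most $C\tau_{jk}^2$. By the Berry-Esseen theorem, $V_j-V_k$ falls in any unit interval with probability at most $C/(\tau_{jk}\sqrt n)$. Summing over unit intervals and using \eqref{e:lip}, we get
\begin{equation}\label{e:anti}
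p_{jk}\tau_{jk}\le C/\sqrt n .
\end{equation}

The derivative of $Q_j$ in a direction $d$ is $\sum_lQ_jQ_l(d_j-d_l)$. Since $r_{ll'}\le Cp_{ll'}$ on $\mathcal A$, it follows that
\[
|r_{jk}(a)-r_{jk}(a')|\le C\sum_{l\ne l'}p_{ll'}\,|(a_l-a_{l'})-(a'_l-a'_{l'})| .
\]
Apply this to two independent copies of $A$. With \eqref{e:anti}, it gives $E|r_{jk}(A)-p_{jk}|\le C/\sqrt n$.

Suppose that $p\to p^*\ne0$ along a subsequence. By \eqref{e:foc}, $A_j-g((L_{p^*}U)_j)\to0$ in probability, and hence in $L^2$. Take $j,k$ with $p^*_{jk}>0$. Moving $u$ in the direction $e_j-e_k$ strictly raises $(L_{p^*}u)_j$ and strictly lowers $(L_{p^*}u)_k$. So the continuous function $g((L_{p^*}u)_j)-g((L_{p^*}u)_k)$ is not constant on any open set. By Assumption \ref{a:F}, it has positive variance. Then $\tau_{jk}$ stays away from zero, which contradicts \eqref{e:anti}. Hence $t\to0$.

By \eqref{e:foc} and \eqref{e:rv}, $\|A\|\le g(Ct)\le Cs$ almost surely, and $s\to0$. Then \eqref{e:lip} gives $r_{jk}(A)=p_{jk}(1+O(s))$. A second use of \eqref{e:foc} and \eqref{e:rv} shows that $A/s-W\to0$ uniformly. The limits of $b/N$ and $\Cov(V)/\sigma^2$ follow.

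For an edge $jk$ of $h$, the argument above shows that $W_j-W_k$ has positive variance. So $\tau_{jk}\asymp s$ and $p_{jk}\asymp t$, and \eqref{e:anti} gives $t\sigma=O(1)$. Since $s=t^{\rho+o(1)}$, this implies $s\le n^{-1/C}$. If $N$ were bounded along a subsequence, then $V$ would be bounded and $t$ could not vanish. So $N\to\infty$, whence $s\ge1/n$ and $t\ge n^{-C}$.

Finally, $c(s|x|)/c(s)\to|x|^\kappa$ uniformly on bounded sets, and $c(s)\sim sc'(s)/\kappa=st/\kappa$. Hence $nE\sum_jc(|A_j|)\asymp Nt$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:noisy}]
Suppose that $v_j<v_l$. The difference $V_l-V_j$ is a sum of $n$ independent terms bounded by $Cs$, and its mean is $N(v_l-v_j+o(1))$. By Hoeffding's inequality,
\[
EQ_j\le e^{-N/C}+e^{-n/C}.
\]
This is $o(t)$, because $N=\sigma\sqrt n\ge\sqrt n$ and $t\ge n^{-C}$. As $p_{jk}\le EQ_j$, we conclude that $j\notin S$. This proves the first claim.

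If $\{j,k\}$ were a component of $h$, we would have $v_j=h_{jk}^\rho M_{jk}=-v_k\ne0$, contrary to the first claim. So every component within $S$ has at least three vertices. Also $\rho\ne1$. Otherwise the means would be distinct, and the members of $S$ with the highest and the lowest mean would have $v>0$ and $v<0$, respectively.

Suppose that $\sum_{j\in S}\alpha_jW_j$ is almost surely constant. The range of $L_h$ is the space of vectors that sum to zero on each component. By Assumption \ref{a:F}, $\sum_{j\in S}\alpha_j\phi(x_j)$ is constant on a nonempty open subset of this space. We may shrink the subset so that $x_j\ne0$ for all $j\in S$. Given $j\in S$, choose two further vertices $k,l$ in its component. Differentiating in the direction $e_j-e_k$ gives
\[
\alpha_j|x_j|^{\rho-1}=\alpha_k|x_k|^{\rho-1}.
\]
A small move in the direction $e_j-e_l$ changes $|x_j|$ and leaves $x_k$ fixed. Since $\rho\ne1$, this forces $\alpha_j=0$.
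\end{proof}

Pivotalities can be much smaller than the error in the Berry-Esseen theorem. We therefore use the following consequence of Theorem 1.1 of Zaitsev (1987), put in coupling form by Strassen's (1965) theorem.

\begin{zaitsev}
Let $Y$ be a sum of independent, mean zero random vectors in $\mathbb R^m$, each of norm at most $\tau$. For every $\lambda>0$, $Y$ can be coupled with a normal vector $Y'$ with the same mean and covariance so that
\[
P\{\|Y-Y'\|>\lambda\}\le C_m\exp\{-\lambda/(C_m\tau)\},
\]
where $C_m$ depends only on $m$.
\end{zaitsev}

\begin{proof}[Proof of Lemma \ref{l:normal}]
Apply the theorem to $V-b$, with $\tau=Cs$ and $\lambda=\sqrt s$. Then $\|V-Z\|\le\sqrt s$ outside an event of probability at most $C\exp\{-1/(C\sqrt s)\}$. By Proposition \ref{p:limit}, this probability is $o(t)$. By \eqref{e:lip}, $\tilde p_{jk}=(1+o(1))p_{jk}+o(t)$ and $EQ(Z)-EQ(V)\to0$.

The function $Q_j$ is log-concave, and $Z$ is an affine image of a standard normal vector. Since marginals of log-concave functions are log-concave (Pr\'ekopa 1973), so is $f_j$. As $f_j$ is also increasing and at most one,
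\[
\frac{f_j'(0)}{f_j(0)}\ge\frac{\log f_j(x)-\log f_j(0)}x\ge\frac{f_j(x)-f_j(0)}x .
\]
This is \eqref{e:lower}, because $f_j'(0)=\sum_{k\ne j}\tilde p_{jk}$.

For \eqref{e:upper}, put $X=Z_j-Z_l$ and $Y=Z_k-Z_l$. By Lemma \ref{l:noisy}, the covariance matrix of $(X,Y)/\sigma$ has a nonsingular limit, whether or not $l\in S$. So the conditional density of $Y$ given $X$ is at most $C/\sigma$. Now use
\[
Q_j(Z)Q_k(Z)\le\frac{e^{X+Y}}{(1+e^X+e^Y)^2},\qquad\int_{\mathbb R}\frac{e^{X+y}}{(1+e^X+e^y)^2}\,dy=\psi(X).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:sure}]
We first show that every edge of $h$ contains $w$, and that
\begin{equation}\label{e:order}
v_w\ge v_j\ge v_l\qquad\text{for all }j\in B\text{ and }l\ne w .
\end{equation}

\emph{Case 1: $\sigma$ is bounded.} Then $Z-b$ has bounded covariance. By \eqref{e:lip}, $EQ_j(Z)\asymp Q_j(b)$ and $\tilde p_{jk}\asymp Q_j(b)Q_k(b)$. Hence $q_j:=e^{b_j-b_w}\to0$ for $j\ne w$. Moreover $\tilde p_{wj}\asymp q_j$, and $\tilde p_{jk}\asymp q_jq_k$ for $j,k\ne w$. It follows that $t\asymp\max_{l\ne w}q_l$, that every edge contains $w$, and that $q_j\asymp t$ for $j\in B$. So $b_w\ge b_j\ge b_l-C$ for $j\in B$ and $l\ne w$. Dividing by $N$ gives \eqref{e:order}.

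\emph{Case 2: $\sigma\to\infty$.} Put $\omega=1-EQ_w(Z)$, so that $0<\omega\to0$, and put $X_l=Z_l-Z_w$ for $l\ne w$. Since $\psi(X_l)\le1-Q_w(Z)$, we have $E\psi(X_l)\le\omega$ and $P\{X_l\ge0\}\le2\omega$. If some edge did not contain $w$, then \eqref{e:upper}, with $w$ as the third alternative, would give
\begin{equation}\label{e:contra}
t\le C\omega/\sigma .
\end{equation}

Fix $\delta>0$ and let $x=\delta\sigma$. For $y\le x/2$ we have $\psi(y-x)/\psi(y)\le e^{y-x}+e^{-x}\le2e^{-x/2}$. Therefore
\[
1-f_w(x)\le\sum_{l\ne w}E\psi(X_l-x)\le\sum_{l\ne w}\big(2e^{-x/2}\omega+P\{X_l>x/2\}\big).
\]
If $X_l$ is constant, then it is negative for large $n$, and the last probability is zero. Otherwise, let $X_l$ have standard deviation $\tau\le C\sigma$ and mean $-z\tau$. Then $z\to\infty$, because $P\{X_l\ge0\}\to0$. Shifting the normal density gives
\[
P\{X_l>x/2\}\le e^{-zx/(2\tau)}P\{X_l>0\}=o(\omega).
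\]
Thus $f_w(x)-f_w(0)=(1-o(1))\omega$, and \eqref{e:lower} yields $mt\ge(1-o(1))\omega/(\delta\sigma)$. For small $\delta$ this contradicts \eqref{e:contra}. So every edge contains $w$. Lemma \ref{l:noisy} now gives \eqref{e:order}, with $v_w=v_j$ for $j\in B$.

In both cases, the numbers $v_j=h_{jw}^\rho M_{jw}$ for $j\in B$ have a common value $\ell\ne0$, while $v_l=0$ for $l\notin S$. If $\ell>0$, every member of $B$ beats $w$. If $\ell<0$, then $w$ beats every member of $B$, and \eqref{e:order} forces $S=[m]$. So $B$ is a challenge with $\chi=\sgn\ell$. Since $h_{jw}=|\ell/M_{jw}|^{1/\rho}$, we have $v_w=|\ell|\Lambda(w,B)$. Hence $v_w\ge\ell$ says that $\Lambda(w,B)\ge\chi$.

If the inequality is strict, we are in Case 1. For $j\in B$,
\[
N(v_w-\ell+o(1))=b_w-b_j=\log(1/t)+O(1),
\]
so that $Nt=O(t\log(1/t))\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:heat}]
Take any $i$ with $\pi_i>0$. Then $\pi_i<1$. For each $l\ne i$, the quantity $E\psi(Z_i-Z_l)\ge EQ_i(Z)$ stays away from zero. This forces $b_i\ge b_l-C(1+\sigma)$. So for a large enough constant $K$ and $x=K(1+\sigma)$,
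\[
f_i(x)\ge1-\sum_{l\ne i}E\psi(Z_l-Z_i-x)\ge\frac{1+\pi_i}2 .
\]
By \eqref{e:lower}, $\sum_{k\ne i}\tilde p_{ik}\ge1/(C(1+\sigma))$. Since $t\to0$ and $t\sigma=O(1)$, it follows that $\sigma\to\infty$, that $t\asymp1/\sigma$, and that $i\in S$.

Conversely, let $j\in S$ and let $k$ be a neighbor of $j$, so that $\tilde p_{jk}\asymp1/\sigma$. For $l\ne j,k$, inequality \eqref{e:upper} shows that $E\psi(Z_j-Z_l)$ stays away from zero. Hence $b_j\ge b_l-C\sigma$.

The same bound holds for $l=k$. Indeed, $Z_j-Z_k$ has standard deviation $\asymp\sigma$. If $|b_j-b_k|/\sigma\to\infty$ along a subsequence, then $\sigma$ times the density of $Z_j-Z_k$ would converge to zero pointwise and boundedly. This would give $\sigma\tilde p_{jk}\le\sigma Ee^{-|Z_j-Z_k|}\to0$, a contradiction.

Finally, $(Z-b)/\sigma$ converges in law to a normal vector $Y$ that vanishes off $S$ and, by Lemma \ref{l:noisy}, is nonsingular on $S$. Therefore
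\[
\liminf P\{Z_j\ge Z_l\text{ for all }l\}\ge P\{Y_j>Y_l+C\text{ for all }l\ne j\}>0 .
\]
On the event on the left, $Q_j(Z)\ge1/m$. So $\pi_j>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:construct}]
Let $w$ survive the challenge $B$, with score $\Lambda>\chi$. Put $R=[m]\setminus(B\cup\{w\})$, which is empty if $\chi=-1$. We let agents respond to conjectured log-odds $y$, and then choose $y$ so that the conjecture is exactly right.

\emph{The conjectures.} In this proof, define $t\in(0,1)$ and $N$ by $N=ng(t)=\log(1/t)$. By \eqref{e:rv}, $t\to0$ and $N\asymp\log n$. Given parameters $\theta_j>0$ for $j\in B$ and $z_l>1$ for $l\in R$, set
\[
x_j=(\theta_j/|M_{jw}|)^{1/\rho},\qquad y_w=0,\qquad y_j=\log(tx_j)\ \ (j\in B),\qquad y_l=z_l\log t\ \ (l\in R).
\]
Let $\Gamma(\theta)=\Psi_w(x)$, with zero weights on $R$. This function is continuous, and it equals $\lambda\Lambda$ when all $\theta_j$ equal $\lambda$. Define
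\[
D_j=\chi\theta_j-\Gamma(\theta)+1\quad(j\in B),\qquad D_l=z_l-\Gamma(\theta)\quad(l\in R).
\]

Fix $j_0\in B$. Use as coordinates $\zeta=(\lambda,(d_j),(z_l))$, where $\lambda=\theta_{j_0}$ and $d_j=\theta_j-\lambda$ for $j\in B\setminus\{j_0\}$. Apply an invertible linear map to $D$ to obtain
\begin{equation}\label{e:H}
H(\zeta)=\big(-D_{j_0},\ (\chi(D_j-D_{j_0}))_j,\ (D_l)_l\big)
=\big(\Gamma(\theta)-\chi\lambda-1,\ (d_j)_j,\ (z_l-\Gamma(\theta))_l\big).
\end{equation}
Let $\lambda^*=1/(\Lambda-\chi)>0$ and $z^*=\lambda^*\Lambda$. If $R$ is nonempty, then $z^*=1+\lambda^*$. Let $\mathcal B$ be the box
\[
|\lambda-\lambda^*|\le\delta_1,\qquad|d_j|\le\delta_2,\qquad|z_l-z^*|\le\lambda^*/2 .
\]
Here we first choose $\delta_1\in(0,\lambda^*)$ with $|\Lambda|\delta_1<\lambda^*/4$. We then choose $\delta_2>0$ so small that, on $\mathcal B$, all $\theta_j$ are positive and
\[
|\Gamma(\theta)-\lambda\Lambda|<\min\{\lambda^*/4,\ (\Lambda-\chi)\delta_1\}.
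\]
With these choices, each coordinate of $H$ is strictly positive on the corresponding upper face of $\mathcal B$, and strictly negative on the lower face.

\emph{Best responses.} Let $\mathcal M$ be the set of distributional strategies with $\|A\|\le n^{-3/4}$ almost surely. For $\nu\in\mathcal M$, let $\xi$ be the sum of $n-1$ independent copies of $A-E_\nu A$. Consider an agent of type $u$ who maximizes
\[
E[u\cdot Q(y+\xi+a)]-\sum_jc(|a_j|)
\]
over $a\in\mathcal A$. Her maximizers satisfy \eqref{e:foc}, with $y+\xi$ in place of $V^{-i}$. All the estimates that follow are uniform over $u$, $\nu\in\mathcal M$ and $\zeta\in\mathcal B$.

By Hoeffding's inequality, $P\{\|\xi\|>x\}\le2m\exp\{-x^2\sqrt n/2\}$. So $Ee^{\pm4\|\xi\|}\to1$, and \eqref{e:lip} gives
\[
r_{jk}(a)=Q_j(y)Q_k(y)\,e^{O(\|a\|)+o(1)} .
\]
In particular, $r_{jk}(a)\le Ct$ on $\mathcal A$. Every maximizer thus has $\|a\|\le g(Ct)=O(\log n/n)$, which is below $n^{-3/4}$ for large $n$. At a maximizer, therefore, $r_{wj}(a)/t\to x_j$ for $j\in B$, and $r_{jk}(a)/t\to0$ for all other pairs.

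Let $BR(\nu,\zeta)\subset\mathcal M$ be the set of distributional strategies concentrated on maximizers. By \eqref{e:foc} and \eqref{e:rv}, for $\nu'\in BR(\nu,\zeta)$ the vector $(n-1)E_{\nu'}A/N$ is within $o(1)$ of the vector with coordinates $\chi\theta_j$ on $B$, zero on $R$, and $\Gamma(\theta)$ at $w$. Also $y_j/N\to-1$ on $B$, and $y_l/N=-z_l$ on $R$. Hence the discrepancies
\[
D^n_j(\nu,\zeta)=\frac{(n-1)E_\nu(A_j-A_w)-y_j}{N}\qquad(j\ne w)
\]
satisfy $D^n(\nu,\zeta)=D(\zeta)+o(1)$ whenever $\nu\in BR(\nu,\zeta)$.

\emph{The fixed point.} Form $H^n$ from $D^n$ by the linear map used in \eqref{e:H}. Let $\Pi$ be the coordinatewise projection onto $\mathcal B$. The correspondence
\[
(\nu,\zeta)\mapsto BR(\nu,\zeta)\times\{\Pi(\zeta-H^n(\nu,\zeta))\}
\]
on $\mathcal M\times\mathcal B$ has a closed graph and nonempty convex values. By Glicksberg (1952), it has a fixed point $(\nu,\zeta)$.

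At this point $H^n=H+o(1)$. So for large $n$, any coordinate of $\zeta$ lying on a face of $\mathcal B$ would be moved away from that face. Thus $\zeta$ is interior, which forces $H^n=0$ and $D^n=0$. When all other agents use $\nu$, the vector $V^{-i}=(n-1)E_\nu A+\xi$ then differs from $y+\xi$ by a multiple of $(1,\dots,1)$. Hence $\nu$ is an equilibrium, and in it $EQ_w=EQ_w(y+\xi+A)\to1$.
\end{proof}

\begin{lemma}\label{l:mix}
Regular distributions are open and dense among those satisfying Assumption \ref{a:F}.
\end{lemma}

\begin{proof}
Openness follows from the continuity of $M$ and of the scores. For density, first mix $F$ with a small mass at a point with distinct coordinates. Each $M_{jk}$ with $j\ne k$ is affine in the mixing weight and is nonzero at weight one. So we may assume that $M_{jk}\ne0$ for all $j\ne k$. If $\rho=1$, this already gives regularity.

Let $\rho\ne1$, let $G$ be uniform on $\{e_1,\dots,e_m\}$, and let $F_\alpha=(1-\alpha)F+\alpha G$. Under $F_\alpha$, each $M_{jk}$ is multiplied by $1-\alpha$, so the challenges are unchanged. If $x$ denotes the weights of a challenge under $F$, homogeneity gives
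\begin{equation}\label{e:mix}
\Lambda_{F_\alpha}(w,B)=\Lambda_F(w,B)+\frac{\alpha}{(1-\alpha)m}\Big[\Big(\sum_{j\in B}x_j\Big)^\rho-\sum_{j\in B}x_j^\rho\Big].
\end{equation}
If $|B|\ge2$, the bracket is nonzero and has the sign of $\rho-1$. If $|B|=1$, the score is $-\chi$. So $F_\alpha$ is regular for all but finitely many $\alpha\in(0,1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:bloc}]
Replacing $G$ by its image under $u\mapsto(1,\dots,1)-u$ reverses the sign of the last term in \eqref{e:mix}. Call these two distributions $G^+$ and $G^-$, according to the sign of that term. As $\alpha\to1$, every score with $|B|\ge2$ tends to $+\infty$ under the first mixture and to $-\infty$ under the second. Both mixtures are therefore regular for $\alpha$ near $1$. Since $m\ge3$, a singleton challenge has $\chi=1$ and is not survived. An alternative faces a challenge with $|B|\ge2$ unless exactly one alternative beats it. Now apply Theorem \ref{t:char}(i).
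\end{proof}

\begin{proof}[Proof of Corollary \ref{c:square}]
If $\kappa=2$, Theorem \ref{t:main}(i) applies, after relabeling, whenever the means are distinct. This gives density, and it gives the Pareto requirement for every $m$. If $\kappa\ne2$, Theorem \ref{t:main}(ii) excludes density. Its distribution is regular by Step 7c, and for $m\ge4$ alternative $m$ is Pareto dominated. For $m=2$, the pairwise winner is always elected, and it is not dominated.

It remains to consider $m=3$. Let $F$ be regular, and label the alternatives so that $U_1\ge U_2$ almost surely. Then $M_{12}>0$ and $M_{13}\ge M_{23}$. Every challenge to alternative $2$ has $\chi=1$ and a score of at most $-1$. So no sequence elects alternative $2$.

By Proposition \ref{p:heat} and Lemma \ref{l:noisy}, a convergent sequence without a sure winner would have $S=[3]$ and $v_1=v_2=v_3$. Put $h_3=h_{13}+h_{23}>0$. Since $\phi$ is increasing,
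\[
v_1\ge h_{13}^\rho M_{13},\qquad v_2\le h_{23}^\rho M_{23},\qquad v_2\le h_{12}^\rho M_{21}\ \text{ if }h_{23}=0,
\]
and $-h_3^\rho M_{13}\le v_3\le-h_3^\rho M_{23}$. If $M_{23}>0$, then $v_3<0\le v_1$. If $M_{13}<0$, then $v_2\le0<v_3$. If $M_{23}<0<M_{13}$, then $v_2<0\le v_1$, because $h_{12}+h_{23}>0$. Each case is a contradiction. So $\pi_2=0$ for every convergent sequence.
\end{proof}

\end{document}
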